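# Voltage Control with Tap Changers in Meshed Grids: Tight Logarithmic Bounds for the Linearized Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transformer taps and capacitor banks regulate voltage in discrete steps. On large meshed grids, their settings are chosen by methods that do not bound the resulting voltage violation. In this paper, we determine, up to a constant factor, how closely a polynomial-time controller can meet the voltage limits of the linearized power flow when the Jacobian is a diagonally dominant M-matrix. Let $m$ be the number of devices and $\delta$ the largest voltage change caused by one step of one device. We give a deterministic algorithm, valid for every topology, that spends no more than the cheapest feasible setting and misses the limits by at most $4\delta(6+\ln m)$. We then prove that, with tap changers, it is NP-hard to come within $(\delta/14)\log_2 m$ of the limits, even when they can be met and cost is ignored. The upper bound extends to other Jacobians, with a factor that measures their voltage amplification. Under a contraction condition, it also extends to rounding solutions of the nonlinear AC equations with constant-power loads.

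## 1. INTRODUCTION

Keeping bus voltages within limits requires the coordination of many discrete devices. A large transmission model can contain thousands of transformers [16], and moving one tap changes voltages on both sides of the transformer and around every loop that contains it. Enumerating the combined actions, as in [17], is possible only for a few devices at a time.

Liu, Clark, Lee, Bushnell, Kirschen, and Poovendran [13] asked for a scalable way to select tap and capacitor actions with a provable guarantee. They minimize a sum $f$ of switching costs and voltage penalties in the linearized model, and approximate $M-f$ within a constant factor, where $M$ is an upper bound on $f$. This allows $f$ to be a constant fraction of $M$ when its optimum is zero, so it does not control the voltage violation.

A common alternative is to solve a continuous relaxation and round each device to its nearest position [2, 16]. The errors can accumulate: on a chain of $m$ regulators, they can total almost $m/2$ steps. It is therefore natural to ask how much violation an efficient controller must accept on an arbitrary network.

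This paper shows that the answer is $\Theta(\log m)$ steps in the linearized model with a diagonally dominant M-matrix Jacobian, unless P = NP. This class includes the heavy loading case of [13]. Our contributions are as follows:

- We prove that, among any $k\ge5$ devices, some unit combination of moves has mean squared voltage effect $O(\delta^2/k)$, for any weighting of the buses. The proof uses a maximum principle and the fact that each device touches at most two buses.
- We use this property to round any continuous setting, without increasing its switching cost, while changing every voltage by at most $4\delta(6+\ln m)$. For other Jacobians, the bound is multiplied by a power of an amplification factor $\kappa$.
- We extend the rounding guarantee to the AC equations with constant-power loads and fixed source phasors, under a contraction condition.
- We construct a planar network on which every rounding has error at least $(\delta/2)\log_2(m+1)$. We then turn this network into a Boolean variable, and prove that a violation of $(\delta/14)\log_2m$ is NP-hard to achieve. Hence no polynomial-time method, based on a relaxation or not, improves on our order of growth unless P = NP.

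Section 2 discusses earlier work, and Section 3 introduces the model. Section 4 develops the algorithm and its guarantees. Section 5 proves the lower bounds, and Section 6 lists the remaining questions.

## 2. RELATED WORK

The submodular approach of [13] was developed further in [14]. Relaxation followed by rounding has been tested on large AC systems in [2, 16], without a worst-case guarantee. In [16], it succeeds in most experiments but sometimes returns no feasible solution. Khonji, Chau, and Elbassioni gave an approximation scheme for discrete demands on radial networks with a constant number of lines [9], and proved inapproximability on general networks [8]. Their hardness result does not measure violations in device steps.

Rounding with small error in many linear forms is the subject of discrepancy theory. Spencer's theorem [15] gives an error of order $\delta\sqrt m$ in our setting. Jiang and Reis [7] obtain logarithmic error for matrices with bounded subdeterminants. For taps in an unloaded lossless network, the Cauchy–Binet formula supplies such a bound, so an $O(\log m)$ rounding bound for that special case can be deduced from their work. Our Lemma 2 needs neither symmetry nor a determinant formula, and covers mixed devices at loaded operating points.

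Several of our tools are borrowed. The rounding walk follows the multiplicative weight method of Levy, Ramadas, and Rothvoss [12] and the small-eigenvalue steps of Larsen [11]. The averaging step in Lemma 2 is a form of the sampling lemma of Gärtner and Welzl [6]. The contraction argument in Section 4.4 follows [3, 18]. The matrix realized by our planar network is the binary tree matrix studied by Kunisky [10]. Charikar, Newman, and Nikolov [4] earlier combined a matrix of high discrepancy with an NP-hard problem. Our reduction must also realize every constraint as a bus voltage, and does so with a different gadget.

## 3. SYSTEM MODEL AND PRELIMINARIES

This section describes the network and its devices, and defines the amplification factor used in our bounds.

### 3.1 Power System Model

The network has $n$ load buses, together with generator buses whose voltages are fixed. A lossless branch $(i,l)$ with susceptance $b_{il}$ and transformer ratio $\tau$ carries the reactive flows

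$$Q_{il}=b_{il}\Big(\frac{V_i^2}{\tau^2}-\frac{V_iV_l}{\tau}\cos\theta_{il}\Big),\qquad Q_{li}=b_{il}\Big(V_l^2-\frac{V_iV_l}{\tau}\cos\theta_{il}\Big). \tag{1}$$

An ordinary line has $\tau=1$. As in [13], we hold the angles fixed and linearize the reactive power balance, obtaining an invertible Jacobian $J$.

There are $m$ devices. Device $j$ has a position $z_j$ in a finite range of consecutive integers. One step of the device adds a vector $g_j$ to the linearized injections. This vector is supported on a set $T_j$ of at most two *terminal* buses. A capacitor bank or a block of demand response has one terminal, and a tap changer has two. The voltages are

$$v(z)=v^0+Rz,\qquad R=[r_1,\dots,r_m],\qquad r_j=J^{-1}g_j. \tag{2}$$

At the *flat profile*, where all voltages and ratios equal 1 and all angles are zero, $J$ is the susceptance Laplacian with the generator rows and columns deleted. A tap step of size $a$ then has $g_j=ab_{il}(e_i-e_l)$.

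To cover models that include angles, we allow $d\in\{1,2\}$ real variables and equations per bus, so that $J$ consists of $d\times d$ blocks. We write $|\cdot|$ for the Euclidean norm or the corresponding operator norm, and $\|u\|=\max_i|u_i|$. The *step size* is

$$\delta=\max_j\|r_j\|>0 .$$

### 3.2 Background on the Maximum Principle

A vector $u$ is *balanced outside* a set $S$ of buses if $(Ju)_i=0$ for all $i\notin S$. Suppose that $J_{S^cS^c}$ is invertible. Then any values on $S$ have a unique extension that is balanced outside $S$. We denote by $H^Su$ the extension of the values of $u$ on $S$, and write $(H^Su)_i=\sum_{l\in S}H^S_{il}u_l$.

**Definition 1.** *The* gain *of $J$ is $\kappa=\max_{S,i}\sum_{l\in S}|H^S_{il}|$. If some $J_{S^cS^c}$ is singular, then $\kappa=\infty$.*

Thus $\kappa\geq1$ and $\|H^Su\|\le\kappa\max_{l\in S}|u_l|$. We assume throughout that $\kappa$ is finite.

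A nonsingular M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. Its principal submatrices are also nonsingular M-matrices [1].

**Lemma 1.** *Let $J$ be a nonzero real or complex multiple of a nonsingular M-matrix $B$. If $B\xi\ge0$ for a positive vector $\xi$, then $\kappa\le\max_i\xi_i/\min_i\xi_i$.*

*Proof.* The rows of $H^S$ outside $S$ form the nonnegative matrix $-B_{S^cS^c}^{-1}B_{S^cS}$. Multiplying $B_{S^cS^c}\xi_{S^c}+B_{S^cS}\xi_S\ge0$ by $B_{S^cS^c}^{-1}$ gives $H^S\xi\le\xi$. Hence $\sum_lH^S_{il}\le\xi_i/\min_l\xi_l$. □

In particular, $\kappa=1$ when $J$ is a nonsingular M-matrix with nonnegative row sums, which is what we mean by *diagonally dominant*. This holds at the flat profile. It also holds under the heavy loading condition of [13], namely $|\theta_{il}|<\pi/2$ and $2V_i\ge(V_i+V_l)\cos\theta_{il}$ on every line.

## 4. PROPOSED VOLTAGE CONTROL FRAMEWORK

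We first state the control problem. We then establish the network property that makes accurate rounding possible, and use it to analyze the algorithm.

### 4.1 Problem Formulation

The switching cost is $C(z)=\sum_jC_j(z_j)$, where each $C_j$ is convex and piecewise linear with integer breakpoints. This includes separate charges for each step up or down from the present position. For $d=1$, the control problem is

$$\min\{C(z):\ \underline v\le v(z)\le\overline v\}. \tag{3}$$

The formulation of [13] instead uses a convex penalty $h$ and a weight $\lambda\ge0$, and minimizes

$$f(z)=C(z)+\lambda\sum_ih\big(v_i(z)-v_i^{ref}\big). \tag{4}$$

Allowing real positions turns (3) into a linear program and (4) into a convex program. It remains to round a real solution $x$ to an integer vector $z$ with $C(z)\le C(x)$ and small $\|R(z-x)\|$.

### 4.2 Discrepancy Approach

The following lemma shows that a large set of devices always has a joint move with little effect on the voltages. Define

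$$A=2(4d-1)\,\kappa(1+\kappa)^2\delta^2 .$$

**Lemma 2.** *Let $F$ be a set of $k\ge5$ devices, let $w$ be a probability distribution on the buses, and let $\mathcal W\subseteq\mathbb R^F$ be a subspace of codimension at most two. Then some unit vector $y\in\mathcal W$ satisfies*

$$\sum_iw_i\,|(Ry)_i|^2\le\frac{A}{k-4}. \tag{5}$$

*Proof.* The approach is to hold the terminals of a random set of devices at zero, and to show that each bus is then influenced by only a bounded number of devices on average.

Let $\mu$ be the minimum of the left side of (5) over unit vectors in $\mathcal W$. For $P\subseteq F$, define

$$S(P)=\bigcup_{j\in P}T_j,\qquad r_j^P=r_j-H^{S(P)}r_j ,$$

and let $r^P_{ij}$ be the entry of $r_j^P$ at bus $i$. The vectors $y\in\mathcal W$ for which $Ry$ vanishes on $S(P)$ form a subspace of dimension at least $k-2-2d|P|$. On this subspace, $Ry=\sum_jy_jr_j^P$. Summing over an orthonormal basis of the subspace and applying Bessel's inequality gives

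$$\mu\,(k-2-2d|P|)\le\sum_iw_i\sum_{j\in F}|r^P_{ij}|^2. \tag{6}$$

This inequality also holds when its left side is negative.

The vector $r_j^P$ vanishes on $S(P)$, is balanced outside $S(P)\cup T_j$, and has norm at most $(1+\kappa)\delta$. It is therefore zero when $j\in P$. Define

$$\pi_{ij}=\sum_{l\in T_j\setminus S(P\setminus\{j\})}\big|H^{S(P\cup\{j\})}_{il}\big| .$$

When $j\notin P$, the identity $r_j^P=H^{S(P\cup\{j\})}r_j^P$ yields $|r^P_{ij}|\le(1+\kappa)\delta\,\pi_{ij}$. Multiplying this by the norm bound, we obtain

$$\sum_{j\in F}|r^P_{ij}|^2\le(1+\kappa)^2\delta^2\sum_{j\in F\setminus P}\pi_{ij}. \tag{7}$$

For $j\in P$, the sets $T_j\setminus S(P\setminus\{j\})$ are disjoint subsets of $S(P)$. Definition 1 thus implies $\sum_{j\in P}\pi_{ij}\le\kappa$.

Now include each device of $F$ in $P$ independently with probability $p=1/(4d)$. Since $\pi_{ij}$ does not depend on whether $j\in P$,

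$$\mathbb E\sum_{j\in F\setminus P}\pi_{ij}=\frac{1-p}{p}\;\mathbb E\sum_{j\in P}\pi_{ij}\le(4d-1)\kappa .$$

Taking expectations in (6) and (7) gives $\mu(k/2-2)\le A/2$, which is (5). □

### 4.3 Voltage Control Algorithm

Each device will be rounded to a position adjacent to $x_j$. After subtracting an integer vector, we may assume that $x\in[0,1]^m$. On this cube, $C$ is affine with some gradient $c$.

Let $\mathcal L$ be the set of linear forms that return one real coordinate at one terminal bus, with either sign. There are at most $4dm$ such forms. Define

$$\Phi(z)=\sum_{\ell\in\mathcal L}\exp\frac{\ell(R(z-x))}{2\delta}.$$

Algorithm 1 moves the fractional devices in a direction that preserves the cost and changes $\Phi$ only to second order. It does not need to know $\kappa$.

**Algorithm 1** Rounding a continuous setting.

> **Input:** responses $R$, setting $x\in[0,1]^m$, cost gradient $c$
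>
> **Initialization:** $z\leftarrow x$
>
> **while** $F=\{j:0<z_j<1\}$ has at least five elements **do**
>
> 1. Set $w_\ell\leftarrow\exp\big(\ell(R(z-x))/(2\delta)\big)/\Phi(z)$ for each $\ell\in\mathcal L$.
> 2. Choose a unit vector $y$ supported on $F$ that minimizes $\sum_\ell w_\ell\,\ell(Ry)^2$, subject to $c^Ty=0$ and $\sum_\ell w_\ell\,\ell(Ry)=0$.
> 3. If $\sum_j(1-2z_j)y_j>0$, replace $y$ by $-y$.
> 4. Set $z\leftarrow z+ty$, where $t\le1/(5\sqrt m)$ is as large as possible subject to $z+ty\in[0,1]^m$.
>
> **end while**
>
> Move each remaining fractional $z_j$ to its cheaper endpoint, and **return** $z$.

**Theorem 1.** *For every network with finite gain $\kappa$ and every real setting $x$, Algorithm 1 returns an integer setting $z$ with $C(z)\le C(x)$ and*

$$\|R(z-x)\|\le\Delta:=4d\,\kappa^4\,\delta\,(6+\ln m). \tag{8}$$

*Proof.* The loop preserves the cost, and the last step does not increase it. The last step moves at most four devices, and so contributes at most $4\delta$ to the error. This settles the case $m\le4$, and we assume $m\geq5$.

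Let $\Psi(z)=\sum_jz_j(1-z_j)$. By step 3, an iteration of length $t$ decreases $\Psi$ by at least $t^2$. Each iteration either has length $1/(5\sqrt m)$ or permanently removes a device from $F$, so the loop terminates.

Let $\eta_k$ be the sum of $t^2$ over the iterations with $|F|=k$. Since $0\le\Psi\le|F|/4$, we have $\eta_5+\dots+\eta_k\le k/4$ for each $k\geq5$. Summation by parts gives

$$\sum_{k=5}^m\frac{\eta_k}{k-4}\le\frac54+\frac14\sum_{k=6}^m\frac1{k-4}\le\frac{5+\ln m}{4}. \tag{9}$$

We next bound the growth of $\Phi$. Since $|\ell(Ry)|\le\delta\sqrt m$, an iteration changes each exponent by at most $1/10$. For $|s|\le1/10$, we have $e^s\le1+s+0.52s^2$. The linear terms cancel by step 2. To bound the quadratic terms, apply Lemma 2, giving each bus the total weight of its forms. An iteration with $|F|=k$ then increases $\ln\Phi$ by at most

$$0.52\,\frac{t^2}{4\delta^2}\,\frac{A}{k-4}.$$

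Initially, $\ln\Phi\le\ln(4dm)\le5+\ln m$. By (9), at the end of the loop,

$$\max_{\ell\in\mathcal L}\ell(R(z-x))\le2\delta\ln\Phi(z)\le\delta\,(5+\ln m)\Big(2+0.065\frac{A}{\delta^2}\Big).$$

We have $A/\delta^2\le8(4d-1)\kappa^3$. The error at each terminal is at most $\sqrt d$ times the displayed quantity, and hence at most $4d\kappa^3\delta(5+\ln m)$, because $3.56<4$ and $5.64\sqrt2<8$.

Finally, $R(z-x)$ is balanced outside the terminals, so its norm is at most $\kappa$ times its largest value at a terminal. Adding $4\delta$ for the last step yields (8). □

When Lemma 1 applies, $\kappa^4$ can be replaced by $\max_i\xi_i/\min_i\xi_i$. To see this, run the algorithm on $J\,\mathrm{diag}(\xi)$, which has gain one and step size at most $\delta/\min_i\xi_i$.

**Corollary 1.** *Let $d=1$, and let $\Delta$ be as in (8).*

*(i) If (3) is feasible, then rounding an optimum of its relaxation gives a setting that costs no more than the optimum of (3) and satisfies $\underline v-\Delta\le v(z)\le\overline v+\Delta$.*

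*(ii) Let $h_\Delta(s)=\min_{|t|\le\Delta}h(s+t)$. Rounding an optimum of the relaxation of (4) gives a setting with*

$$C(z)+\lambda\sum_ih_\Delta\big(v_i(z)-v_i^{ref}\big)\le\min_{z'}f(z').$$

*Proof.* The optimum of each relaxation is at most the discrete optimum. Both claims then follow from $C(z)\le C(x)$ and $\|v(z)-v(x)\|\le\Delta$. □

### 4.4 Voltage Control Under AC Power Flow

We now remove the linearization. Suppose that the sources have fixed phasors, that all other buses have constant-power injections, and that each device chooses between two adjacent positions. The complex voltages satisfy

$$Y(z)V-I(z)=\overline{s(z)}\,/\,\overline V, \tag{10}$$

where the division is entrywise. Here $Y$ is the admittance matrix, $I$ is the current due to the sources, and $s$ is the injected complex power.

For $z\in\{0,1\}^m$, these quantities are exactly affine in $z$. Their coefficients $Y_j$, $I_j$, and $s_j$ are supported on the terminals of device $j$. The same affine formulas define the relaxation for $x\in[0,1]^m$.

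Let $V^*$ solve (10) at a real setting $x$, and let $\nu=\min_i|V_i^*|$. Identify $\mathbb C$ with $\mathbb R^2$, and define $R$, $\delta$, $\kappa$, and $\Delta$ using

$$J=Y(x),\qquad g_j=\overline{s_j}/\overline{V^*}+I_j-Y_jV^* .$$

Put $Z=Y(x)^{-1}$ and $\hat s=|s(x)|+\sum_j|s_j|$, with absolute values taken entrywise. For $0<\rho<\nu$, let

$$\gamma=\frac{\max_i\sum_l|Z_{il}|\hat s_l}{(\nu-\rho)^2}+\max_i\sum_j\sum_l|(ZY_j)_{il}| .$$

**Theorem 2.** *Suppose that $\Delta\le(1-\gamma)\rho$. Then the setting $z$ returned by Algorithm 1 has $C(z)\le C(x)$, and (10) has a solution $V$ at $z$ with $\|V-V^*\|\le\Delta/(1-\gamma)$.*

*Proof.* Write $V=V^*+u$ and $y=z-x$. Subtracting the equations at $x$ shows that (10) is equivalent to

$$u=Ry+Z\Big[\overline{s(z)}\Big(\frac1{\overline{V^*+u}}-\frac1{\overline{V^*}}\Big)-\sum_jy_jY_ju\Big].$$

Since $|y_j|\le1$ and $|s(z)|\le\hat s$, the right side is $\gamma$-Lipschitz on the ball $\|u\|\le\rho$. By Theorem 1, its value at $u=0$ has norm at most $\Delta$. It is therefore a contraction of this ball into itself, and its fixed point satisfies $\|u\|\le\Delta+\gamma\|u\|$. □

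Suppose that the network is connected, has no shunt admittances or phase shifters, and has a common R/X ratio on its branches. Then $Y(x)$ is a complex multiple of a positive definite matrix with nonpositive off-diagonal entries. Lemma 1 applies with $\xi$ equal to the no-load voltage profile at unit source voltages. In this case $\kappa$ is at most the ratio of the largest to the smallest no-load voltage, whatever the topology.

### 4.5 Complexity Analysis and Comparison

We count real arithmetic operations, and treat exponentials and symmetric eigenvalue problems as solved exactly.

**Proposition 1.** *Algorithm 1 performs at most $25m^2/4+m$ iterations. Each consists of $O(m^3)$ operations and one symmetric eigenvalue problem of order at most $m$.*

*Proof.* At most $m$ iterations remove a device from $F$. Every other iteration decreases $\Psi$ by at least $1/(25m)$, and initially $\Psi\le m/4$. Step 2 minimizes a quadratic form, built from $O(m)$ linear forms, on the unit sphere of a subspace. □

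Computing $R$ requires $m$ linear solves with $J$. After that, the work does not depend on the number of buses. By comparison, enumeration examines at least $2^m$ settings in the worst case.

## 5. WORST-CASE STUDY

This section shows that the logarithm in Theorem 1 cannot be removed. Both constructions use only tap changers in a lossless network at the flat profile, so that $d=\kappa=1$. A tap in position $z_j$ has ratio $1+a(z_j-\frac12)$. Its range may be any fixed range containing 0 and 1.

### 5.1 A Network with Large Rounding Error

Define a network $G_D$ whose buses are the strings $\alpha$ of at most $D$ signs. The empty string is the generator. Each string $\alpha$ of length less than $D$ is joined by lines to $\alpha+$ and $\alpha-$. These two buses are joined to each other by a tap changer, which we index by $\alpha$. All susceptances equal 1. The network is planar, has maximum degree four, and has $2^D-1$ taps.

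One step of tap $\alpha$ raises $\alpha+$ and all its descendants by $a/3$. It lowers $\alpha-$ and all its descendants by $a/3$, and leaves the other buses unchanged. Indeed, these voltages produce a flow that circulates around one triangle, and no other flow. Hence $\delta=a/3$.

We measure deviations from the flat profile in *units* of $a/6$, and let $\sigma_\alpha=2z_\alpha-1$, which is an odd integer. The deviation at a leaf $\alpha=\alpha_1\cdots\alpha_D$ is

$$X_\alpha=\sum_{l=1}^D\alpha_l\,\sigma_{\alpha_1\cdots\alpha_{l-1}}. \tag{11}$$

**Theorem 3.** *On $G_D$, the real setting $x=\frac12\mathbf 1$ gives the flat profile, while every integer setting has a bus that deviates from it by at least $(\delta/2)\log_2(m+1)$.*

*Proof.* Choose the signs successively so that each term of (11) is positive. The resulting leaf has $X_\alpha\ge D$, which is a deviation of at least $D\delta/2$. □

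The same gap appears in the AC equations as $a\to0$. Without loads, (10) reduces to $Y(z)V=I(z)$. For fixed $D$, its solution differs from the linearized one by $O(a^2)$, and the relaxed solution differs from the flat profile by $O(a^2)$.

### 5.2 Hardness of Meeting the Voltage Limits

Theorem 3 limits methods that round the relaxation. To obtain a bound for all algorithms, we add buses that tie the leaf voltages of $G_D$ to a single real parameter. The argument of Theorem 3 then forces this parameter to lie near $1$ or $-1$.

Let $X_+$ and $X_-$ be the deviations at the all-plus and all-minus leaves. For each leaf $\alpha$, let $B_\alp=\sum_l\alpha_l$ and define the convex combination

$$M_\alpha=\frac12X_\alpha+\frac{D-B_\alpha}{4D}X_++\frac{D+B_\alpha}{4D}X_- . \tag{12}$$

**Lemma 3.** *(i) If every $\sigma_\alpha$ equals the same $\epsilon\in\{\pm1\}$, then $X_+=\epsilon D$ and every $M_\alpha$ is zero.*

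*(ii) Let $0\le\beta<D$. If an integer setting satisfies $|M_\alpha|\le\beta$ and $|X_\alpha|\le D+\beta$ at every leaf, then $|X_+-\epsilon D|\le3\beta$ for some $\epsilon\in\{\pm1\}$.*

*Proof.* In case (i), $X_\alpha=\epsilon B_\alpha$, and the claim follows by substitution.

For (ii), put $\phi=(X_+-X_-)/(2D)$ and $\psi=(X_++X_-)/2$. By (11) and (12),

$$2M_\alpha=\psi+\sum_{l=1}^D\alpha_l\big(\sigma_{\alpha_1\cdots\alpha_{l-1}}-\phi\big). \tag{13}$$

Since $|\phi|<2$, some $\epsilon\in\{\pm1\}$ is a nearest odd integer to $\phi$. Each term of the sum in (13) thus has magnitude at least $|\epsilon-\phi|$.

Choose one leaf for which all these terms are nonnegative, and another for which all are nonpositive. Subtracting the two instances of (13) gives $2D|\epsilon-\phi|\le4\beta$. At the all-plus leaf, $M_\alpha=\psi$, so $|\psi|\le\beta$. The claim follows from $X_+=D\phi+\psi$. □

**Theorem 4.** *In the linearized model with tap changers only, $\kappa=1$, and bus-dependent limits, it is NP-hard to distinguish the following cases:*

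*(a) Some integer setting meets all voltage limits.*

*(b) Every integer setting misses some limit by more than $(\delta/14)\log_2m$.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [5, problem LO4]. An instance has $N$ variables and a list of triples, and asks for an assignment with exactly one true variable in each triple. By adding unused variables, we may assume $N\ge128$.

*Construction.* Let $D=\lceil20\log_2N\rceil$. Take one copy of $G_D$ for each variable, with a common generator. We add $n_0$ *monitor* buses, which have no injections:

- For each leaf $\alpha$ of each copy, add a monitor with the neighbors and weights in (12).
- For each triple, add a monitor whose neighbors are the three corresponding all-plus leaves, each with weight $1/3$.

Join each monitor to its neighbors by lines with susceptance $\zeta$ times the weight, where $\zeta=1/(4n_0D^2)$. The network has polynomial size, and its Jacobian is a Laplacian with the generator deleted. The deviation at a monitor is the weighted average of the deviations at its neighbors.

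In units, the limits are $[-D-1,D+1]$ at the buses of each copy, $[-1,1]$ at the leaf monitors, and $[-D/3-1,-D/3+1]$ at the triple monitors.

*Effect of the monitor lines.* For any real tap offsets, let $u$ be the vector of deviations. Let $\tilde u$ consist of the deviations of the copies without the monitor lines, extended to the monitors by averaging.

The monitor lines inject a total absolute amount of at most $2n_0\zeta\|u\|$ into the copies. Each entry of the inverse Jacobian of $G_D$ is nonnegative and at most the effective reactance from a bus to the generator, which is at most $D$. Therefore

$$\|u-\tilde u\|\le2n_0\zeta D\|u\|=\frac{\|u\|}{2D}. \tag{14}$$

It follows that $\|u\|\le(1+1/D)\|\tilde u\|$. Applying this to a single step gives $\delta\le(1+1/D)a/3$.

*Satisfiable instances.* Set all $\sigma_\alpha=1$ in the copies of true variables, and all $\sigma_\alpha=-1$ in the other copies. Then $\|\tilde u\|\le D$. By Lemma 3(i), $\tilde u$ is zero at the leaf monitors and $-D/3$ at the triple monitors. Since $\|u\|\le2D$, Eq. (14) gives $\|u-\tilde u\|\le1$. Hence (a) holds.

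*Unsatisfiable instances.* Suppose that some setting misses the limits by less than $D/6-2$ units. Choose $\beta<D/6$ such that the violation is at most $\beta-2$. Then $\|u\|\le2D$, so $\|u-\tilde u\|\le1$.

It follows that $\tilde u$ satisfies the hypotheses of Lemma 3(ii) in every copy. This gives a sign $\epsilon_b$ for each variable $b$. At each triple monitor, $\tilde u$ is within $\beta$ of $-D/3$. Summing over the variables $b$ of that triple, we get

$$\frac D3\Big|1+\sum_{b}\epsilon_b\Big|\le\beta+3\beta<\frac{2D}3 .$$

The quantity $1+\sum_b\epsilon_b$ is an even integer, so it is zero. Exactly one sign in each triple is then positive, contradicting unsatisfiability.

Every setting therefore misses a limit by at least $D/6-2$ units, which equals $(D/12-1)a/3$. Since $\log_2m\le1.05D$ and $D\ge140$,

$$\frac{\delta}{14}\log_2m\le0.075\,(D+1)\frac a3<\Big(\frac D{12}-1\Big)\frac a3 .$$

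Hence (b) holds. □

An algorithm that comes within $(\delta/14)\log_2m$ of the limits on every feasible instance would distinguish (a) from (b). Together with Corollary 1, this shows that the smallest violation that can be guaranteed in polynomial time for $\kappa=1$ is $\Theta(\delta\log m)$, unless P = NP.

## 6. CONCLUSIONS AND FUTURE WORK

We studied the selection of tap, capacitor, and demand response actions on meshed networks. In the linearized model with a diagonally dominant M-matrix Jacobian, the optimal switching cost can be attained in polynomial time with a voltage violation of $O(\log m)$ device steps. When tap changers are present, this order is optimal unless P = NP.

Several questions remain. Our constants are not optimized, and the worst-case bound is larger than the tolerances used in operation. We have not tested the algorithm numerically. Theorem 2 rounds a given solution of the continuous AC problem, but does not find one. Finally, we have no size-independent bound on the gain for AC networks with unequal R/X ratios or voltage-controlled buses. Identifying classes of such networks with bounded gain would widen the reach of Theorem 1.
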